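\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\eps{\epsilon}
\def\eff{\eta_{\rm eff}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{How plastic must feedback weights be?\\ The lifetime of learning with a fixed time step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Updated random feedback gives the feedback weights of a deep network the same Hebbian increments as the feedforward weights. Fixed random feedback, or feedback alignment, leaves them unchanged. Existing theory compares how quickly the two rules learn. We ask how long they keep what they have learned when training continues on noisy data with a fixed time step $\eta$. We show that with fixed feedback a linear network diverges almost surely, at every depth, from every initialization and however small $\eta$ is, and that its error is large after polynomially many steps in $1/\eta$. With updated feedback weights of small initial size, a learned solution survives for an exponentially long time. For $k$ layers and one output unit we determine the lifetime $\tau$ for every ratio $\eps\in[0,1]$ of the feedback to the feedforward learning rate. It satisfies $\log\tau\asymp\log(1/\eta)+\eps^{k-1}/\eta$, so the plasticity needed is $\eta^{1/(k-1)}$, up to a logarithm. For fixed feedback $\tau=\eta^{-(2^k-1)/(2^{k-1}-1)+o(1)}$. The one-output results also hold for wide networks with saturated linear units and the hinge loss.
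\end{abstract}

\section{Introduction}

Back-propagation sends errors down a network through the same weights that carry activity up, which real synapses cannot do. One remedy is a separate set of random feedback weights that never change \cite{Lilli}. Amit \cite{Amit} calls this fixed random feedback (FRFB). He compares it with updated random feedback (URFB), in which each feedback weight receives the Hebbian increment of its feedforward partner, and finds that URFB stays close to back-propagation in deep networks while FRFB does not. To study the difference he multiplies the feedback increments by a parameter $\eps\in[0,1]$. For the differential equations of certain linear networks he proves that the error decays faster as $\eps$ grows.

In that analysis $\eps$ only changes a rate, since the error tends to zero even at $\eps=0$. But the algorithm of \cite{Amit} is not a differential equation. For biological reasons it is plain stochastic descent with a fixed time step and no normalization, and it has no weight decay. Its synapses remain as plastic after a task is learned as they were before, and on noisy data they never stop moving. This suggests a different question. \emph{How long does the network keep what it has learned, and how large must $\eps$ be for it to keep it for a long time?}

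The answer separates the two rules sharply. With fixed feedback, the squared sizes of all past updates accumulate in the weights. The hidden layers grow and the output layer shrinks to compensate. For a long time the function computed hardly changes, but each new example moves it further than the last, and in the end the solution is lost. Updating the feedback weights adds a term of the opposite sign, which stops the growth. We prove three theorems.
\begin{enumerate}
\item Under label noise, FRFB diverges in every linear network whose feedback has full rank. Reducing the time step postpones the failure only polynomially.
\item In the same model, with small initial feedback weights, URFB keeps a learned solution for $e^{c/\eta}$ steps.
\item With one output unit we find the size of every layer throughout training, and the lifetime of the solution, uniformly in $\eps$ and for arbitrary initial feedback weights. The lifetime passes from polynomial to exponential at $\eps\approx\eta^{1/(k-1)}$. Deeper networks therefore need more plastic feedback.
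\end{enumerate}

Section \ref{rel} reviews earlier work. Section \ref{alg} recalls the algorithm and derives the identity behind the results. Section \ref{theory} describes the results, and a discussion follows. Appendix 1 collects three standard tools, and Appendix 2 contains the formal statements with their proofs.

\section{Related work}\label{rel}

Equal increments for feedforward and feedback weights were proposed in \cite{zipser}. In \cite{KP,Akrout} they are combined with weight decay, which erases the initial asymmetry. In \cite{Amit} and in the adaptive rules of \cite{Baldi1} there is no decay. That is the case studied here.

The convergence theorems we know for these rules concern noise-free training. Linear networks are treated through differential equations in \cite{Lilli,Baldi1,Baldi2,Amit}. In \cite{Girotti} rates are obtained for decoupled deep linear networks with fixed feedback, in both continuous and discrete time. Wide two layer networks that interpolate their data are treated in \cite{Song}. The linear analyses rest on a quantity conserved by the flow, which \cite{Robertson} extends to leaky rectified units. Finite steps break this conservation law. Without noise, as in \cite{Girotti}, the updates decay geometrically and the total defect is finite. Theorem \ref{T1} shows that the convergence of FRFB in linear networks does not survive arbitrarily weak label noise.

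For back-propagation it is known that noise and finite steps break the corresponding laws \cite{Du,Kunin}. It is shown in \cite{Ziyin} that the resulting drift leads to an equilibrium in which the gradient noise of different layers is balanced. That paper also notes that a conserved quantity with semidefinite Hessian drifts monotonically. Our identity \eqref{bal} is this computation carried out for asymmetric feedback, and we make no claim to its idea. The slow drift of stochastic gradient descent has been described rigorously over times of order $\eta^{-2}$ \cite{LWA}. The failures studied here occur later, when the weights have left every fixed bounded set, so a limit theorem on that scale does not locate them.

Slow parameter drift followed by bursts of error is familiar in adaptive control, where it is attributed to insufficiently rich inputs \cite{Anderson}. Instability caused by intermittent gradient information is studied in \cite{Vastola}. In our setting the inputs excite every direction and the error signal is always present. We are not aware of an earlier lifetime bound for FRFB or URFB, or of a threshold for the plasticity of the feedback.

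\section{Updated random feedback with a fixed time step}\label{alg}

\subsection{The updates}

The network has $k\ge2$ weight matrices $W_l\in\R^{n_l\times n_{l-1}}$ and feedback matrices $R_l\in\R^{n_{l-1}\times n_l}$, $l\ge2$. From an input $x_0$ it computes $h_l=W_lx_{l-1}$ and $x_l=\sigma(h_l)$, with output $x_k=h_k$. The signal $\delta_k$ is minus the derivative of the loss with respect to $x_k$. Writing $\Delta$ for the change in one step,
\begin{equation}\label{upd}
\delta_l=\sigma'(h_l)R_{l+1}\delta_{l+1},\qquad
\Delta W_l=\eta\,\delta_lx_{l-1}^\top,\qquad
\Delta R_l=\eps\,\Delta W_l^\top .
\end{equation}
The increments may be summed or averaged over a batch. FRFB is $\eps=0$ and URFB is $\eps=1$. In all cases $A_l=R_l-\eps W_l^\top$ is constant in time. Matrix norms are Frobenius norms.

\subsection{A balance equation}

Suppose $h\sigma'(h)=\sigma(h)$, as holds for linear, rectified and leaky rectified units. Then $\delta_l\cdot h_l=x_l\cdot R_{l+1}\delta_{l+1}$, that is, $\langle W_l,\Delta W_l\rangle=\tr(R_{l+1}\Delta W_{l+1})$. For $l<k$ put
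$$S_l=\|W_l\|^2-2\tr(A_{l+1}W_{l+1})-\eps\|W_{l+1}\|^2 .$$
The first order terms in $\Delta S_l$ cancel. For any loss, data and time step we get
\begin{equation}\label{bal}
\Delta S_l=\|\Delta W_l\|^2-\eps\|\Delta W_{l+1}\|^2 .
\end{equation}
When $\eps=0$ the quantity $S_l$ can only increase. The weights of such a network can therefore stay bounded only if the updates of all its hidden layers are square summable. When $\eps>0$ the two terms can balance. It remains to see whether the growth harms the output, and at what size of the weights the balance is reached.

\section{Mathematical analysis of the lifetime}\label{theory}

Take $\sigma(h)=h$, and write $P_l=W_l\cdots W_1$ and $B_l=R_{l+1}\cdots R_k$, with $P_0=I$ and $B_k=I$. Then \eqref{upd} becomes
\begin{equation}\label{lin}
\Delta W_l=\eta B_lEP_{l-1}^\top ,
\end{equation}
where $E$ is the sum or average of $\delta_kx_0^\top$ over the batch.

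\subsection{Any number of output units}

We use the quadratic loss and whitened batches of \cite{Amit}, but draw fresh noisy labels at each step. At step $t$,
\begin{equation}\label{model}
E=T+\Xi_t-P_k ,
\end{equation}
where $T$ is the target matrix. The $\Xi_t$ are independent and identically distributed, with mean zero, bounded support and a bounded density. The error is $e_t=\|T-P_k(t)\|^2$.

Theorem \ref{T1} says that for $\eps=0$ we have $e_t+e_{t+1}\to\infty$ almost surely, and that this sum exceeds $1/\eta$ with high probability after a number of steps polynomial in $1/\eta$. Theorem \ref{T2} concerns a fixed $\eps>0$ and small initial feedback weights. It says that once the error is small it stays small for $e^{c/\eta}$ steps. Both theorems apply to the aligned initial conditions of \cite{Amit} with small feedback, for which the noise-free equations converge for every $\eps$.

\subsection{One output unit}

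Now let $n_k=1$, so that the network computes $\theta\cdot x_0$ with $\theta=P_k^\top$. We allow a general loss and general inputs. Write $E^\top=g(\theta,\omega_t)$, where the examples or batches $\omega_t$ are independent and identically distributed. We assume the following.
\begin{itemize}
\item[(H1)] $g$ is bounded for bounded $\theta$, and $\EE g(\theta,\omega)=-\nabla L(\theta)$, where $L$ is $C^2$ and tends to infinity with $|\theta|$.
\item[(H2)] $L$ has a single critical point $\theta^*$. It is not zero, and the Hessian $H$ there is positive definite.
\item[(H3)] $\EE(\theta\cdot g(\theta,\omega))^2$ is bounded away from zero near $\theta^*$.
\end{itemize}
These hold for least squares with bounded data, nonsingular $\EE x_0x_0^\top$, $\EE yx_0\neq0$ and label noise. They also hold for the two class hinge loss with overlapping classes, as we check at the end of Appendix 2.

As in the analysis of \cite{Amit}, the feedforward weights start at zero. For every $\eps\in[0,1]$ the network comes close to $\theta^*$ in $O(1/\eta)$ steps. Its \emph{lifetime} $\tau$ is the first later step at which $\theta$ is outside a fixed small ball around $\theta^*$. Define, with $1/0=\infty$,
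\begin{equation}\label{eff}
m_l(t)=\min\Big\{(1+\eta^2t)^{2^{l-1}},\ \frac1\eps\Big\},\qquad
\eff(t)=\eta\prod_{l=1}^{k-1}m_l(t).
\end{equation}
Theorem \ref{T3} says that, with high probability and with constants independent of $\eta$ and $\eps$,
\begin{equation}\label{law}
\|W_l(t)\|^2\asymp m_l(t)\quad(l<k),\qquad\qquad \eff(\tau)\log\tau\asymp1 .
\end{equation}
The first relation holds from the end of the initial phase until $\tau$. Each hidden layer grows like the square of the layer below it, until the plasticity of the feedback stops it at squared norm $1/\eps$. The output then responds to an example as though the time step were $\eff(t)$.

Solving the second relation in \eqref{law} gives
\begin{align*}
\log\tau&\asymp\log\frac1\eta+\frac{\eps^{k-1}}{\eta}&&\text{for all }\eps\in[0,1],\\
\tau&\asymp\eta^{-2}\Big(\eta\log\frac1\eta\Big)^{-1/(2^{k-1}-1)}&&\text{for }\eps=0 .
\end{align*}
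For the first line, use that $\eff\le\eta\eps^{1-k}$, with equality once $\eta^2t\ge1/\eps$, and that $\eff(\eta^{-3})\ge1$ when $\eps\le\eta$.

In particular let $\eps=\eta^s$. If $s<1/(k-1)$, the lifetime is exponential in $\eta^{-(1-s(k-1))}$. If $s>1/(k-1)$, it is $\eta^{-2-p+o(1)}$, where $p$ solves $\sum_{l<k}\min(2^{l-1}p,s)=1$. Up to logarithms the first cases are:
\begin{center}
\begin{tabular}{l|cccc}
number of layers $k$&2&3&4&5\\ \hline
lifetime of FRFB&$\eta^{-3}$&$\eta^{-7/3}$&$\eta^{-15/7}$&$\eta^{-31/15}$\\
critical value of $\eps$&$\eta$&$\eta^{1/2}$&$\eta^{1/3}$&$\eta^{1/4}$
\end{tabular}
\end{center}

One might expect bounded activations to prevent this. In wide layers they do not, because the growth is spread over many units and the solution is lost before any unit saturates. Corollary \ref{C1} shows that \eqref{law} holds unchanged for the saturated linearity of \cite{Amit} when the widths are of order $\eta^{-1}\log(1/\eta)$ or more.

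\section{Discussion}

The usual argument for plastic feedback is that it gives a better approximation of the gradient. The results above give a second argument, which applies even to tasks that fixed feedback learns perfectly well: plastic feedback limits the scale of the hidden layers. It does so without any decay term, and the amount of plasticity required increases with depth.

The analysis has limits. The constants depend on the depth, so the table compares exponents as $\eta\to0$. The lifetime is a first exit time, and we prove that the failure is permanent only for $\eps=0$ in the model \eqref{model}. With several outputs we do not know the sharp exponents, or whether Theorem \ref{T2} holds for large initial feedback weights. For rectified networks we have only \eqref{bal}. Weight decay or a decreasing time step would change the problem.

We report no experiments, and we do not claim that this mechanism accounts for the gap on CIFAR10 and CIFAR100 found in \cite{Amit}. It does predict something easy to look for. Under FRFB the norms of the hidden layers should keep growing after the loss has levelled off, fastest in the layers nearest the output. Under URFB they should level off too.

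\section*{Appendix 1: Three probabilistic tools}

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\EE_t$ is expectation given the history before step $t$.

\subsection*{Small values of polynomials}

The inequality of Brudnyi and Ganzburg \cite{BG} states the following. If $p$ is a real polynomial of degree at most $k$, $K\subset\R^n$ is a convex body and $\omega\subset K$ has positive measure, then $\sup_K|p|\le(4n|K|/|\omega|)^k\sup_\omega|p|$.

For a matrix valued polynomial $F$ of degree at most $k$ in the entries of $\Xi$, let $[F]$ be the Euclidean norm of its coefficients. Apply the inequality to the entry of $F$ with the largest coefficient norm, on a ball containing the support of $\Xi$. Since $\Xi$ has a bounded density,
\begin{equation}\label{remez}
\PP\big(\|F(\Xi)\|<s[F]\big)\le Cs^{1/k}.
\end{equation}

\subsection*{Approximation by the differential equation}

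Let $\Delta X=\eta f(X,\omega_t)$, where $f$ is locally bounded and its mean $\bar f$ is locally Lipschitz. Fix a tolerance and a compact time interval on which the solution of $\dot X=\bar f(X)$, with the same initial value, exists. With probability at least $1-Ce^{-c/\eta}$, the iterate $X_t$ is within the tolerance of that solution at time $\eta t$, throughout the interval. This is the standard consequence of the inequalities of Azuma and Gronwall. The constants are uniform when the bounds and Lipschitz constants are.

\subsection*{Crossing a barrier}

The next lemma is a drift bound of the kind in \cite{Hajek}, with a variable step size.

\begin{lem}\label{bar}
Let $F_t$ and $\kappa_t$ be adapted, let $\nu$ be a stopping time, and let $K\ge1$ and $F_0\le f<f'$. Suppose that for $t<\nu$ we have $0\le\kappa_t\le\bar\kappa$ and $|\Delta F_t|\le K\kappa_t$, and also $\EE_t\Delta F_t\le-\kappa_t/K$ if $F_t>f$. Then for $N\ge1$,
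$$\PP\big(F_t\ge f'\text{ for some }t\le\min(N,\nu)\big)\le3N\exp\Big(-\frac{f'-f}{K^3\bar\kappa}\Big).$$
\end{lem}

\begin{proof}
Let $\lambda=1/(K^3\bar\kappa)$ and $U_t=\exp(\lambda(F_{t\wedge\nu}-f))$. For $t<\nu$ we have $|\lambda\Delta F_t|\le1$. If $F_t>f$, the bound $e^z\le1+z+z^2$ for $|z|\le1$ gives $\EE_tU_{t+1}\le U_t$. If $F_t\le f$, then $U_{t+1}\le eU_t\le U_t+2$. So $U_t-2t$ is a supermartingale. Stop it when $F_t\ge f'$ or $t=N$, and apply Markov's inequality.
\end{proof}

\section*{Appendix 2: The theorems and their proofs}

\subsection*{Fixed feedback}

\begin{thm}\label{T1}
Consider \eqref{lin}, \eqref{model} with $\eps=0$, any target $T$ and any initial weights. Assume $R_2\cdots R_k$ has rank $n_k$, and let $0<\eta\le1$.
\begin{itemize}
\item[(a)] Almost surely $\liminf_{t\to\infty} t^{-1}\log(e_t+e_{t+1})>0$.
\item[(b)] There are $q$, depending only on $k$, and $C$, independent of $\eta$, such that for every $t\ge\eta^{-q}$,
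$$\PP(e_t+e_{t+1}\ge1/\eta)\ge1-C\eta^{1/k}.$$
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem 1]
Every $B_l$ is constant and injective. Put
$$M_l=P_l^\top B_l,\qquad Z_t=\sum_{u<t}\|\Delta W_1(u)\|^2=S_1(t)-S_1(0),$$
where the last equality is \eqref{bal}. Note that $M_k=P_k^\top$. We show that a large $Z_t$ cannot stay hidden from the output.

Given the past, $M_l(t+1)^\top$ is a polynomial of degree at most $l$ in $\Xi=\Xi_t$. By \eqref{lin} its part of degree $l$ is
$$\eta^lB_l^\top B_l\,\Xi M_{l-1}(t)\,\Xi\cdots M_1(t)\,\Xi .$$
At $\Xi=uv^\top$ this equals $\eta^l\prod_{j<l}(v^\top M_ju)\,B_l^\top B_luv^\top$. So it is a nonzero polynomial whenever the $M_j$, $j<l$, are all nonzero. It is multilinear in these matrices, and compactness of their unit spheres gives
$$[M_l(t+1)]\ge c\eta^l\prod_{j<l}\|M_j(t)\|.$$

For $s\in(0,1]$ call step $t$ \emph{$s$-good} if $\|M_l(t+1)\|\ge s[M_l(t+1)]$ for all $l$. By \eqref{remez} this has conditional probability at least $1-Cs^{1/k}$. With $\beta=cs\eta^k\le1$, a good step gives
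\begin{equation}\label{chain}
\|M_l(t+1)\|\ge\beta\prod_{j<l}\|M_j(t)\|,\qquad l=1,\dots,k .
\end{equation}

Next we bound $Z_t$. By \eqref{lin}, $W_l=W_l(0)+B_lY_l$ for some matrices $Y_l$. Let $\Psi=B_2^\top W_2B_1$. Up to additive constants, $M_1^\top$ is $B_1^\top B_1Y_1$, $\Psi$ is $B_2^\top B_2Y_2B_1$, and $\tr(R_2W_2)$ is $\tr(Y_2B_1)$. Hence
$$\|W_1\|\le C(1+\|M_1\|),\qquad S_1\le C(1+\|M_1\|^2+\|\Psi\|).$$
Let a bar denote the value that a quantity would take at time $t+1$ if $\Xi_t$ were $0$. Since \eqref{bal} holds for any value of the noise, $S_1(t)\le\bar S_1$, and so
$$Z_t\le C(1+\|\bar M_1\|^2+\|\bar\Psi\|).$$
Here $\|\bar M_1\|\le[M_1(t+1)]$, as $\bar M_1$ is the constant term of that polynomial. Also
$$M_2(t+1)^\top=B_2^\top(\bar W_2+\eta B_2\Xi W_1^\top)(\bar W_1+\eta B_1\Xi)$$
has linear part $\eta(\bar\Psi\Xi+B_2^\top B_2\Xi W_1^\top\bar W_1)$. Therefore $\|\bar\Psi\|\le C\big(\eta^{-1}[M_2(t+1)]+\|W_1\|\|\bar W_1\|\big)$. If step $t$ is $s$-good, it follows that
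\begin{equation}\label{zb}
Z_t\le C\beta^{-2}\big(1+\|M_1(t)\|^2+\|M_1(t+1)\|^2+\|M_2(t+1)\|^2\big).
\end{equation}

Suppose that all the steps $t-k,\dots,t+1$ are $s$-good. Induction on $l$ in \eqref{chain} gives $\|M_l(u)\|\ge\beta^{2^{l-1}}$ for $t-k+l\le u\le t+2$. Using \eqref{chain} again,
$$\|M_k(u+1)\|\ge\beta^{2^k}\|M_j(u)\|\qquad(j<k,\ u=t,t+1).$$
Each of the three norms in \eqref{zb} is thus at most $\beta^{-2^k}\max(\|P_k(t+1)\|,\|P_k(t+2)\|)$. When $k=2$ this is trivial for the third one. With $q_0=k(2+2^{k+1})$ we conclude that on such a block of good steps
\begin{equation}\label{star}
1+e_{t+1}+e_{t+2}\ge c(s\eta)^{q_0}Z_t .
\end{equation}

Now $\Delta Z\ge c\eta^2\|E\|^2$. Since $\Xi$ has a bounded density, $\|E\|\ge c$ with conditional probability at least $1/2$. By Azuma's inequality $Z_t\ge c\eta^2t$ with probability at least $1-e^{-ct}$. Taking $s=\eta$ in \eqref{star} proves (b) with $q=2q_0+4$.

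For (a), fix $\eta$. The last bound shows that $Z_t\to\infty$ almost surely. Fix $s$ so small that a block of $k+2$ steps is $s$-good with conditional probability at least $1/2$. The noise is bounded, so $\|E\|^2\ge e_t/2-C$ at step $t$. By \eqref{star}, once $Z_t$ is large, each good block gives $Z_{t+3}\ge(1+c')Z_t$ with $c'=c'(\eta)>0$. Almost surely a positive fraction of consecutive disjoint blocks are good, so $Z_t$ grows at least exponentially. Finally, by the Borel--Cantelli lemma, the steps $t-k,\dots,t+1$ are $t^{-2k}$-good for all large $t$. Then \eqref{star} gives (a).
\end{proof}

\subsection*{Updated feedback}

From now on $W_l(0)=0$, and $R_2(0)\cdots R_k(0)$ has rank $n_k$. Put $V_k=\R^{n_k}$ and $V_{l-1}=R_l(0)V_l$ for $l\ge2$. These spaces have dimension $n_k$. At all times $W_l$ has range in $V_l$ and, for $l\ge2$, vanishes on $V_{l-1}^\perp$. Indeed, if this holds at one time, then $R_l=R_l(0)+\eps W_l^\top$ maps $V_l$ into $V_{l-1}$. So $B_l$ and $P_l$ have range in $V_l$, and \eqref{lin} preserves the property. Choosing orthonormal bases of the $V_l$, we may assume that every hidden layer has width $n_k$.

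\begin{thm}\label{T2}
Consider \eqref{lin}, \eqref{model} with a fixed $\eps>0$ and with $T$ of rank $n_k$. There is $\alpha>0$, depending on $k,\eps,T$ and the law of the noise, with the following property. Suppose that $\|R_l(0)\|\le\alpha$ for all $l$, and that $P_k\to T$ along the noise-free differential equation. Then for every $d>0$ there are $s_0,c>0$ such that, for all small $\eta$,
$$\PP\big(e_t\le d^2\text{ for all }s_0/\eta\le t\le e^{c/\eta}\big)\ge1-e^{-c/\eta}.$$
\end{thm}

The hypothesis on the differential equation holds at every depth for the initial conditions of \cite[Appendix 2]{Amit}, where $R(0)$ is aligned with the singular vectors of $T$.

\begin{proof}[Proof of Theorem 2]
Substitute $W_l=c_l\tilde W_l$ and $R_l=\eps c_l\tilde R_l$ with $c_l=\eps^{(k+1-2l)/4}$. This preserves $P_k$ and replaces $(\eps,\eta)$ by $(1,\eta\eps^{(k-1)/2})$. So assume $\eps=1$. Let $d_0$ be half the smallest singular value of $T$. We may assume $d\le d_0$.

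Write $G_l=B_lEP_{l-1}^\top$ and $J_l=B_lEP_l^\top$, so that $G_lW_l^\top=J_l=R_{l+1}G_{l+1}$. For $D_l=W_lW_l^\top-R_{l+1}R_{l+1}^\top$ this gives
$$\Delta D_l=\eta^2(G_lG_l^\top-G_{l+1}^\top G_{l+1}).$$
We use the Lyapunov function $\Phi=\sum_{l=1}^{k-1}l(k-l)\|D_l\|^2$. On bounded sets of weights, $\Delta\Phi=2\eta^2\Gamma+O(\eta^4)$, where
$$\Gamma=\sum_{l=1}^{k-1}l(k-l)\,\langle D_l,\,G_lG_l^\top-G_{l+1}^\top G_{l+1}\rangle .$$

We first study $\EE_t\Gamma$, as a function of the weights, when all $A_l=0$ and $\|P_k-T\|\le d_0$. Set $B_0=P_k^\top$, $X_l=W_{l+1}G_l$ and $X_l'=G_{l+1}W_l$. Then $W_l^\top G_l=J_{l-1}$ and $\langle X_l,X_l'\rangle=\|J_l\|^2$. The $l$-th inner product in $\Gamma$ is
\begin{multline*}
\|J_{l-1}\|^2+\|J_{l+1}\|^2-\|X_l\|^2-\|X_l'\|^2\\
=\|J_{l-1}\|^2-2\|J_l\|^2+\|J_{l+1}\|^2-\|X_l-X_l'\|^2 .
\end{multline*}
The coefficients $l(k-l)$ are at least $1$ and have second difference $-2$. Summation by parts gives
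$$\Gamma\le(k-1)\big(\|J_0\|^2+\|J_k\|^2\big)-\sum_{l=1}^{k-1}\big(\|X_l\|^2+\|X_l'\|^2\big).$$
The matrices $J_0=P_k^\top E$ and $J_k=EP_k^\top$ are bounded. The noise has a positive definite covariance, so $\EE_t\|UEV\|^2\ge c\|U\|^2\|V\|^2$ for all fixed $U,V$. Hence $\EE_t\Gamma\ge-2$ implies
$$\|B_{l+1}\|\,\|P_l^\top W_l\|\le C,\qquad\|W_{l+1}B_l\|\,\|P_{l-1}\|\le C\qquad(1\le l<k).$$
By Cauchy--Schwarz, $\|P_l\|^2\le\|P_l^\top W_l\|\|P_{l-1}\|$ and $\|B_l\|^2\le\|W_{l+1}B_l\|\|B_{l+1}\|$. Also $B_j^\top P_j=P_k$ gives $\|B_j\|\|P_j\|\ge c$. Combining these,
$$\|P_l\|^2\le C\|P_{l-1}\|\|P_{l+1}\|,\qquad\|B_l\|^2\le C\|B_{l-1}\|\|B_{l+1}\| .$$
So $\log\|P_l\|+Cl^2$ and $\log\|B_l\|+Cl^2$ are convex in $l$. They are bounded above at $l=0$ and $l=k$, hence all $P_l$ and $B_l$ are bounded. By $B_l^\top P_l=P_k$, each $P_l$ with $l\ge1$ then has a bounded right inverse. From $W_{l+1}P_l=P_{l+1}$ all the weights are bounded. We have shown that there is $\Phi_0\ge1$ such that
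\begin{equation}\label{zero}
A=0,\quad\|P_k-T\|\le d_0,\quad\Phi\ge\Phi_0\qquad\Longrightarrow\qquad\EE_t\Gamma\le-2 .
\end{equation}

Let $\mathcal K$ be the set of $(A,W)$ with all $\|A_l\|\le1$, $\|P_k-T\|\le d_0$ and $\Phi\le\Phi_0+1$. This set is compact. Otherwise, dividing an unbounded sequence in it by $\max_l\|W_l\|$, we obtain a nonzero limit with $W_lW_l^\top=W_{l+1}^\top W_{l+1}$ and $P_k=0$. These relations give $(W_kW_k^\top)^k=P_kP_k^\top=0$ and make all the norms $\|W_l\|$ equal, a contradiction.

On $\mathcal K$, with $\bar E=T-P_k$,
$$\EE_t\Delta e=-2\eta\sum_{l=1}^k\langle\bar E,\,W_k\cdots W_{l+1}B_l\bar EP_{l-1}^\top P_{l-1}\rangle+O(\eta^2).$$
At $A=0$ the sum, regarded as a quadratic form in $\bar E$, is $\sum_l\|B_l\bar EP_{l-1}^\top\|^2\ge\|B_1\bar E\|^2\ge c\|\bar E\|^2$. The last step uses $B_1^\top W_1=P_k$ and the bound on $W_1$. By this, \eqref{zero} and compactness, there is $\alpha>0$ such that on the part of $\mathcal K$ with all $\|A_l\|\le\alpha$, and for small $\eta$,
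$$\EE_t\Delta e\le-c\eta e+C\eta^2,\qquad\qquad\EE_t\Delta\Phi\le-\eta^2\ \text{ if }\Phi\ge\Phi_0 .$$
There also $|\Delta e|\le C\eta$ and $|\Delta\Phi|\le C\eta^2$.

The differential equation conserves $D_l=-A_{l+1}A_{l+1}^\top$. After decreasing $\alpha$, we have $\Phi\le1/2$ along it. Choose a time $s_0$ at which its error is at most $d^2/4$. With probability $1-Ce^{-c/\eta}$ we then have $e\le d^2/2$ and $\Phi\le1$ at step $\lceil s_0/\eta\rceil$. Let $\nu$ be the first later time at which $e\ge d^2$ or $\Phi\ge\Phi_0+1$. Apply Lemma \ref{bar} to $e$ with $\kappa_t=\eta$, and to $\Phi$ with $\kappa_t=\eta^2$. This gives $\PP(\nu\le N)\le CNe^{-c/\eta}$, which proves the theorem.
\end{proof}

\subsection*{One output unit}

Let $n_k=1$. Define unit vectors $u_l$ and numbers $a_l>0$ by $u_k=1$ and $R_l(0)u_l=a_lu_{l-1}$. By the reduction above, $W_1=u_1v^\top$ and $W_l=w_lu_lu_{l-1}^\top$ for $l\ge2$. Put $w_1=|v|$ and $\hat v=v/|v|$, taking any unit vector if $v=0$. Write
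$$r_l=a_l+\eps w_l,\quad p_l=w_1\cdots w_l,\quad b_l=r_{l+1}\cdots r_k,\quad\zeta=\hat v\cdot g,\quad g^\perp=g-\zeta\hat v,$$
with $p_0=b_k=1$. Then $\theta=p_k\hat v$, and \eqref{lin} reads
\begin{equation}\label{sc}
\Delta v=\eta b_1g,\qquad\Delta w_l=\eta b_lp_{l-1}\zeta\quad(l\ge2).
\end{equation}

\begin{thm}\label{T3}
Assume (H1)--(H3) and $W(0)=0$. For every sufficiently small $d>0$ there are $s_0,c,C,\eta_0>0$, depending only on $d$, $k$, the law of $g$ and positive upper and lower bounds on the $a_l$, with the following property. Let $\eta\le\eta_0$, $\eps\in[0,1]$, $t_0=\lceil s_0/\eta\rceil$ and
$$\tau=\min\{t\ge t_0:\ |\theta_t-\theta^*|>d\}.$$
With probability at least $1-\eta$,
$$c\le\eff(\tau)\log\tau\le C,$$
and $c\,m_l(t)\le\|W_l(t)\|^2\le C\,m_l(t)$ for all $l<k$ and $t_0\le t<\tau$.
\end{thm}

\begin{proof}[Proof of Theorem 3]
On the ball $|\theta-\theta^*|\le d$, with $\hat v=\theta/|\theta|$, we have $|g|\le C$, $\EE\zeta^2\ge c$ and $|\EE\zeta|\le Cd$. For small $d$ the positive part of $\zeta$ therefore has mean bounded below, so
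\begin{equation}\label{push}
\PP(\zeta\ge c_1)\ge c_1
\end{equation}
there, for some $c_1\in(0,1)$. Fix such a $d<|\theta^*|/2$.

For a constant $\chi>0$, let $N=N(\chi)$ be the largest integer with $\eff(N)\log N\le\chi$. For small $\eta$ we have $\eta^{-2}\le N\le e^{\chi/\eta}$. Hence $\eff(N)\le\chi/\log N$ tends to zero with $\eta$, uniformly in $\eps$. The constants below do not depend on $\chi$, provided $\eta$ is small depending on $\chi$. We will show that $\tau>N(\chi)$ for a small $\chi$ and $\tau\le N(\chi)$ for a large one.

The definition of $S_l$ gives
\begin{equation}\label{alg1}
w_l^2=S_l+(a_{l+1}+r_{l+1})w_{l+1},\qquad r_{l+1}^2-\eps w_l^2=a_{l+1}^2-\eps S_l .
\end{equation}
With $\mu_l=(\eta b_{l+1}p_{l-1}\zeta)^2$, equation \eqref{bal} becomes
\begin{equation}\label{rec}
\Delta S_l=\mu_l(a_{l+1}^2-\eps S_l)+\mathbf 1_{l=1}\,\eta^2b_1^2|g^\perp|^2,\qquad S_l(0)=0 .
\end{equation}
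As long as $\mu_l\le1$ at all earlier steps, it follows that
\begin{equation}\label{low}
S_l(t)\ge\frac{a_{l+1}^2}2\min\Big\{\sum_{u<t}\mu_l(u),\frac1\eps\Big\},\qquad\text{and}\qquad\eps S_l(t)\le a_{l+1}^2\ \text{ if }l\ge2 .
\end{equation}
For $\eps>0$ this holds because $a_{l+1}^2-\eps S_l(t)\le a_{l+1}^2\prod_{u<t}(1-\eps\mu_l(u))$, with equality if $l\ge2$, and because $1-e^{-z}\ge\frac12\min(z,1)$. For $\eps=0$ it is immediate.

\medskip\noindent\emph{Step 1: the initial phase.}
The differential equation of \eqref{sc} conserves $S_l=0$. This is the relation $w_l^2=2a_{l+1}w_{l+1}+\eps w_{l+1}^2$ of \cite{Amit}. By continuity $w_{l+1}$ is its nonnegative root. So each $w_l$, and also $|\theta|$, is an increasing unbounded function of $w_1$ that vanishes only at $0$. From \eqref{sc},
$$\dot\theta=-w_2\cdots w_kb_1\nabla L-\lambda\,v\,(v\cdot\nabla L)\quad\text{with }\lambda\ge0,$$
and hence $\dot L\le-w_2\cdots w_kb_1|\nabla L|^2$. The solution is therefore bounded and exists for all time.

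Since $\nabla L(0)\ne0$, the vector $v$ leaves $0$ at once and $L$ drops below $L(0)$. After that $\theta$ stays away from $0$, the $w_l$ are bounded below, and $\theta\to\theta^*$. By Dini's theorem applied to $L$, the convergence is uniform in $\eps$ and the $a_l$.

Let $\mathcal U$ be the neighbourhood of $\theta^*$ specified in Step 4, which depends only on $L$ and $d$. By Appendix 1 we can choose $s_0$ so that the following holds with probability $1-Ce^{-c/\eta}$. The weights are bounded up to time $t_0$, and at that time $\theta\in\mathcal U$ and all $w_l>0$. By \eqref{rec} and \eqref{low}, also $0\le S_l(t_0)\le C\eta$. We work on this event.

\medskip\noindent\emph{Step 2: upper bounds on the weights.}
Call a state \emph{regular} if $|\theta-\theta^*|\le d$, all $w_l>0$, all $S_l\ge0$, $\eps S_l\le a_{l+1}^2$ for $l\ge2$, and $\eps S_1\le C_0+1$. The constant $C_0$ is chosen below.

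In a regular state $w_l^2\ge2a_{l+1}w_{l+1}$ and $p_k=|\theta|\le C$, so $w_k\le C$. Now use the second identity in \eqref{alg1} together with $r_l\le a_l+(\eps w_l^2)^{1/2}$. Downward induction gives
\begin{equation}\label{reg}
c\le r_l\le C,\qquad\eps w_l^2\le C,\qquad S_l\le w_l^2\le S_l+Cw_{l+1}.
\end{equation}
The bounds on $r_2,\dots,r_k$ do not involve $C_0$.

Let $\Lambda=\max(1,\max_{l<k}S_l^{2^{1-l}})$. Downward induction in \eqref{reg} gives $w_l^2\le C\Lambda^{2^{l-1}}$. By \eqref{rec},
$$\Delta S_l\le C\eta^2p_{l-1}^2\le C\eta^2\Lambda^{2^{l-1}-1},\qquad\text{so}\qquad S_l+\Delta S_l\le(\Lambda+C\eta^2)^{2^{l-1}}.$$
Thus $\Lambda$ grows by at most $C\eta^2$ per step. If the state is regular from $t_0$ to $t\le N$, we obtain
\begin{equation}\label{up}
w_l(t)^2\le Cm_l(t)\qquad(l<k).
\end{equation}
Define
$$\kappa=\eta\,p_k\sum_{l=1}^k\frac{b_lp_{l-1}}{w_l}.$$
Since $p_k/w_l=\prod_{j\ne l}w_j$, $w_k\le C$ and $m_j\ge1$, inequality \eqref{up} gives $\kappa\le C\eff(t)$. Consequently $|\Delta w_l|/w_l\le C\kappa<1$ and $\mu_l\le C\eta\,\eff(t)\le1$. So the $w_l$ stay positive and \eqref{low} continues to hold.

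Up to time $N$, regularity can therefore first fail only at $\tau$, or by $F=\eps S_1$ exceeding $C_0+1$. By \eqref{rec},
$$\Delta F=\eps\eta^2b_2^2\big[\zeta^2(a_2^2-F)+r_2^2|g^\perp|^2\big].$$
Choose $C_0$ so that the bracket has mean at most $-1$ when $F>C_0$. Lemma \ref{bar}, with $\kappa_t=\eps\eta^2$ and $\bar\kappa=\eta^2$, bounds the probability of the second kind of failure by $3Ne^{-c/\eta^2}$. Outside this event, all times $t$ with $t_0\le t\le N$ and $t<\tau$ are regular.

\medskip\noindent\emph{Step 3: lower bounds on the weights.}
By Azuma's inequality, outside an event of probability $N^2e^{-c\eta^{-3/2}}$, the average of $\zeta^2$ is at least $c$ on every interval of such times of length at least $\eta^{-3/2}$. We claim that then $w_l(t)^2\ge c\,m_l(t)$ at these times, for $l<k$.

For $t\le\eta^{-2}$ all the $m_l$ and $w_l$ are bounded above. Since $p_k\ge c$, the claim follows. For $t\ge2^{l-k}\eta^{-2}$ we use induction on $l$. Summing over $t/2\le u<t$ and using the claim for $j<l$,
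$$\sum_{u<t}\mu_l(u)\ge c(1+\eta^2t)\prod_{j<l}m_j(t)\ge c\,m_l(t).$$
To see the last inequality, note that $(1+\eta^2t)\prod_{j<l}m_j$ is at least $1/\eps$ if some $m_j=1/\eps$, and equals $(1+\eta^2t)^{2^{l-1}}$ otherwise. Now \eqref{low} and \eqref{reg} give the claim. The term $l=k$ in $\kappa$ is $\eta p_{k-1}^2$, so
\begin{equation}\label{kap}
c\,\eff(t)\le\kappa\le C\eff(t).
\end{equation}

\medskip\noindent\emph{Step 4: the solution survives until $N(\chi)$ if $\chi$ is small.}
Let $\rho=|\theta|=p_k$, and let $\gamma=\eta\rho b_1/w_1\le\kappa$ be the term $l=1$ of $\kappa$. In a regular state, \eqref{sc} gives
\begin{equation}\label{polar}
\Delta\rho=\kappa\zeta+O(\kappa^2),\qquad\Delta\hat v=\frac\gamma\rho\,g^\perp+O(\gamma^2).
\end{equation}
The length and the direction of $\theta$ have different step sizes, and $\gamma/\kappa$ may be very small. For this reason we use two barriers.

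Take orthonormal coordinates with first axis along $\theta^*$. Let $y_1=\rho-|\theta^*|$, and let $y_2$ consist of the last $n_0-1$ coordinates of $|\theta^*|\hat v$. If $n_0=1$, omit everything involving $y_2$. Then $y=\theta-\theta^*+O(|\theta-\theta^*|^2)$ is a local chart, and $\nabla L=Hy+o(|y|)$. By \eqref{polar}, $|\Delta y_1|\le C\kappa$, $|\Delta y_2|\le C\gamma$, and
\begin{align*}
\EE_t\Delta y_1&=-\kappa\big[(Hy)_1+o(|y|)\big]+O(\kappa^2),\\
\EE_t\Delta y_2&=-\gamma\big[(Hy)_2+o(|y|)\big]+O(\gamma^2).
\end{align*}
Let $\tilde H=H_{22}-H_{21}H_{12}/H_{11}$, which is positive definite. Put $Q=y^\top Hy$ and $\tilde Q=y_2^\top\tilde Hy_2$. Then
$$Q=\tilde Q+(Hy)_1^2/H_{11},\qquad(Hy)_2=\tilde Hy_2+H_{21}(Hy)_1/H_{11}.$$
Consider the region $\Omega=\{Q<(1+3\beta)\ell,\ \tilde Q<(1+\beta)\ell\}$, with $\beta,\ell>0$ small. Inside it we have two estimates.
\begin{itemize}
\item If $Q>(1+2\beta)\ell$, then $(Hy)_1^2\ge\beta H_{11}\ell$, and
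$$\EE_t\Delta Q\le-2\kappa\big[(Hy)_1^2+o(\ell)\big]+O(\kappa^2)\le-c\kappa .$$
\item If $\tilde Q>\ell$, then $(Hy)_1^2\le3\beta H_{11}\ell$, and
$$\EE_t\Delta\tilde Q=-2\gamma\big[|\tilde Hy_2|^2+O(\sqrt\beta\,\ell)+o(\ell)\big]+O(\gamma^2)\le-c\gamma .$$
\end{itemize}
Here we choose first $\beta$, then $\ell$, and then $\eta$ small. We also take $\ell$ so small that $\Omega$ lies within distance $d/2$ of $\theta^*$. Set $\mathcal U=\{Q<\ell\}$.

Stop the process when it leaves $\Omega$, ceases to be regular, or reaches time $N$. Apply Lemma \ref{bar} to $Q$ with step sizes $\kappa$, and to $\tilde Q$ with step sizes $\gamma$. In both cases we can take $\bar\kappa=C\chi/\log N$, by Step 2. The probability that the stopped process leaves $\Omega$ is at most $6N^{1-c/\chi}$. For $\chi=c/2$ this is at most $6\eta^2$. Outside the exceptional events, $\tau>N(\chi)$.

\medskip\noindent\emph{Step 5: the solution is lost by $N(\chi)$ if $\chi$ is large.}
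We have $\eff(N/2)\ge c\,\eff(N+1)$. By the maximality of $N$ and \eqref{kap}, $\kappa\ge c\chi/\log N$ at all times in $[N/2,N]$ before $\tau$. By \eqref{polar}, a step with $\zeta\ge c_1$ increases $\rho$ by at least $c_1\kappa/2$. A run of $j=\lceil C\chi^{-1}\log N\rceil$ such steps would increase $\rho$ by more than $2d$, which is impossible inside the ball.

Cut $[N/2,N)$ into at least $N/(4j)$ disjoint blocks of $j$ steps. By \eqref{push}, each block has conditional probability at least $c_1^j$ that $\zeta\ge c_1$ at all of its steps that precede $\tau$. If $\chi$ is a large enough constant, then $c_1^j\ge c_1N^{-1/2}$. The probability that no block has this property is at most $\exp(-c\sqrt N/\log N)\le\eta^2$. Outside the exceptional events, $\tau\le N(\chi)$.

For this larger $\chi$, Steps 2 and 3 give the bounds on $\|W_l\|^2=w_l^2$ at all times from $t_0$ until $\tau$. Since $N\le e^{\chi/\eta}$, all the exceptional events together have probability $O(\eta^2)$.
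\end{proof}

\subsection*{Saturated units and the hinge loss}

\begin{cor}\label{C1}
Suppose the inputs are bounded and $\max_i|u_{l,i}|^2\le\eta$ for every hidden layer $l$. Then Theorem \ref{T3} holds for the network with $\sigma(h)=\min(\max(h,-1),1)$.
\end{cor}

\begin{proof}
In the linear network $|h_{l,i}|\le|u_{l,i}||p_l||x_0|$. On the event constructed above, $p_l$ is bounded before $t_0$, and $\eta p_l^2\le C\eff(\tau)\le C/\log(1/\eta)$ for $t_0\le t\le\tau$. For small $\eta$, all hidden inputs therefore lie in $(-1,1)$ up to time $\tau$. By induction on $t$, the two networks have the same weights and outputs up to that time.
\end{proof}

If $R_l(0)$ has independent centred Gaussian entries of variance $1/n_{l-1}$, each $u_l$ with $l<k$ is uniform on its sphere and each $a_l$ concentrates near $1$. The hypothesis on the $u_l$ then holds with probability tending to one when the hidden widths are at least $C\eta^{-1}\log(1/\eta)$.

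Finally we check (H1)--(H3) for the hinge loss with labels $y=\pm1$. Put $z=yx_0$, so that $g=z\mathbf 1[\theta\cdot z\le1]$ and $L(\theta)=\EE\max(1-\theta\cdot z,0)$. Assume that $\EE z\ne0$, and that $z$ has a continuous compactly supported density $f$ for which $\{f>0\}$ is connected and contains $0$.

Then $L$ is convex and is affine near $0$. Away from $0$ it has the continuous Hessian $|\theta|^{-1}\int_{\theta\cdot z=1}zz^\top f$, a surface integral. Positivity of $f$ near $0$ makes $L$ tend to infinity, which gives (H1). A minimizer $\theta^*$ satisfies $\EE z\mathbf 1[\theta^*\cdot z>1]=\EE z\ne0$. So $\theta^*\neq0$, and the connected set $\{f>0\}$ meets the hyperplane $\theta^*\cdot z=1$. The Hessian at $\theta^*$ is therefore positive definite, and convexity gives (H2). Positivity of $f$ near $0$ also gives (H3).

\begin{thebibliography}{99}
\bibitem{Akrout} M. Akrout, C. Wilson, P. Humphreys, T. Lillicrap and D. Tweed. Deep learning without weight transport. \emph{NeurIPS}, 2019. arXiv:1904.05391.
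\bibitem{Amit} Y. Amit. Deep learning with asymmetric connections and Hebbian updates. arXiv:1812.07965, 2018.
\bibitem{Anderson} B. D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. \emph{Automatica} 21, 1985.
\bibitem{Baldi1} P. Baldi, P. Sadowski and Z. Lu. Learning in the machine: the symmetries of the deep learning channel. \emph{Neural Networks} 95, 2017.
\bibitem{Baldi2} P. Baldi, P. Sadowski and Z. Lu. Learning in the machine: random backpropagation and the deep learning channel. \emph{Artificial Intelligence} 260, 2018.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestija} 7, 1973.
\bibitem{Du} S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{Girotti} M. Girotti, I. Mitliagkas and G. Gidel. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815, 2021.
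\bibitem{Hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability} 14, 1982.
\bibitem{KP} J. Kolen and J. Pollack. Backpropagation without weight transport. \emph{IEEE International Conference on Neural Networks}, 1994.
\bibitem{Kunin} D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. \emph{ICLR}, 2021.
\bibitem{LWA} Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem{Lilli} T. Lillicrap, D. Cownden, D. Tweed and C. Akerman. Random synaptic feedback weights support error backpropagation for deep learning. \emph{Nature Communications} 7, 13276, 2016.
\bibitem{Robertson} Z. Robertson and O. Koyejo. Implicit regularization in feedback alignment learning mechanisms for neural networks. \emph{ICML}, 2024. arXiv:2306.01870.
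\bibitem{Song} G. Song, R. Xu and J. Lafferty. Convergence and alignment of gradient descent with random backpropagation weights. \emph{NeurIPS}, 2021.
\bibitem{Vastola} J. J. Vastola. On the stability of learning. arXiv:2610.35856, 2026.
\bibitem{zipser} D. Zipser and D. Rumelhart. The neurobiological significance of the new learning models. In \emph{Computational Neuroscience}, MIT Press, 1990.
\bibitem{Ziyin} L. Ziyin, M. Wang, H. Li and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. \emph{NeurIPS}, 2024. arXiv:2402.07193.
\end{thebibliography}

\end{document}
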